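# The Price of Timestomping in Two-Hop Cache Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a source that keeps $N$ users fresh through a set of caches, where each user is linked to at most $\Delta$ caches. Over $T$ slots, the source may send $T_2$ packets to caches and $T_1$ packets directly to users, and it observes past deliveries. An oblivious adversary decides when the current packet of a cache reaches a user and forges its timestamp. It cannot alter payloads or replay overwritten packets. We assume $16T_1\le T_2\le T$ and budgets that are large relative to the network. For users that believe timestamps, we determine the optimal competitive ratio of every such network up to absolute constants. It is $\Theta(\rho+\log K)$, where $\rho$ is given by an explicit convex program on the topology and $K\le NT_2/T_1$. We then ask what users can do without authentication. For fixed $\Delta\ge3$ and fixed $T_2/T_1$, the optimal ratio on the worst network is $\Theta(N^{1/2})$ if users believe timestamps, and $\Theta(N^{1/3})$ if they use the best acceptance rule that does not inspect payloads. It falls to $\Theta(\log N)$ if they can test whether a packet equals the previous one on the same link. For bounded $\Delta$, this test matches authenticated timestamps, up to a constant factor, on every network.

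## I. Introduction

A cache lets one transmission from a source serve many users. When the content changes over time, the quality of this service is measured by the age of information, the time elapsed since the generation of the packet that a user holds [1]. A user that is linked to several caches relies on timestamps to decide which packet to keep.

In this work, we study such a network when a timestomping adversary controls all cache-to-user links. The adversary has two weapons. It can withhold packets, as a jammer would. It can also stamp a stale packet as new, so that the user discards a fresher one. Under withholding, age grows gradually and the source has time to react. Under forgery, age jumps before the source can react. We ask how much harm forgery adds, how this harm depends on the topology, and what a user needs in order to avoid it.

Competitive analysis of age over adversarial channels appears in [2], where the adversary erases packets. Timestomping was studied for gossip networks in [3], which shows that one infected node can raise the age of a fully connected network from logarithmic to linear order under a fixed protocol; see also the survey [4]. Reference [5] considers an adversary that withholds and replays signed messages. It uses an indistinguishability argument to show that no receiver-local rule can avoid every stale action without refusing current ones. These works do not determine the best achievable age guarantee under forged timestamps.

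The closest work is that of Banerjee, Kaswan and Ulukus [6], who introduce the cache updating problem for one cache and one user. They give a schedule whose competitive ratio is of order $T_2/T_1$, and a lower bound, obtained from fair coin flips, that is bounded by a constant. They leave multiple users and caches open. With a single cache, forgery can only overwrite a direct packet. With several, it can overwrite one cache's packet by another's, which is the source of our polynomial lower bounds.

In this paper, we treat arbitrary two-hop networks and four kinds of users. *Trusting* users believe timestamps, as in [6]. *Blind* users follow any rule that does not inspect forwarded payloads. *Checking* users can also test whether two successive packets on a link are equal. *Authenticated* users see true timestamps, so for them the adversary is only a jammer. We prove the following bounds on the optimal competitive ratio.

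| Users | Every network | Worst $N$-user network, fixed $\Delta\ge3$ and $T_2/T_1$ |
|---|---|---|
| Trusting | $\Theta(\rho+\log K)$ | $\Theta(N^{1/2})$ |
| Blind | $O(\Delta N^{1/3}+\log K)$ | $\Theta(N^{1/3})$ |
| Checking or authenticated | $\Omega(\log K)$ and $O(\Delta\log K)$ | $\Theta(\log N)$ |

These results assume the budget condition (3), a source that observes past deliveries, and an adversary that forwards only current cache contents. In the first row the offline benchmark also has trusting users. In the other rows it also chooses which packets to accept. All our policies are deterministic, and all our lower bounds hold for randomized policies.

The main step is a duality. A solution of the program defining $\rho$ is a periodic cache schedule, and its Lagrange multipliers describe an attack that no adaptive source can evade.

Several ingredients are borrowed. The offline bound in Lemma 1 is a form of the square-root law of [7]. Spreading a budget over geometric scales, which produces the $\log K$ terms, is familiar from one-way trading [8]. Charging a user's age to all of its caches follows the counter algorithm for set cover with delay [9]. The limitation of blind users resembles that of universal set cover [10]. Comparing successive copies to detect a change is standard in web crawling [11].

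## II. System Model and Problem Formulation

There are $N$ users and $M$ caches. Cache $j$ is linked to a nonempty set $U_j$ of users. Every user is linked to at least one and at most $\Delta$ caches. Each node stores one packet, initially one generated in slot $0$. Slot $t\in\{1,\dots,T\}$ has three steps.

1. The source sends packets generated in slot $t$ to any caches it chooses.
2. For each user, the adversary either stays idle or forwards the current packet of one of that user's caches, stamped $t$.
3. The source sends packets generated in slot $t$ directly to any users it chooses. These are always accepted.

Each transmission reaches one node. In every run, the source makes at most $T_2$ cache transmissions and $T_1$ direct transmissions. Unlike [6], we do not limit the number of transmissions per slot or the way the two kinds are interleaved.

The adversary fixes its action sequence $\sigma$ in advance. Unless stated otherwise, the source has *feedback*: in slot $t$ it knows $\sigma$ up to slot $t-1$.

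A trusting user accepts every forwarded packet. A blind user may base its decisions on the slots and links of the forwards it has received, on randomness shared by all nodes, and on its direct packets, which may carry arbitrary control information. A checking user can also test whether a forwarded payload equals the previous one on the same link. We assume that packets generated in different slots have different payloads. An authenticated user also sees true generation slots.

The age of user $i$ is $v_i(t)=t-u_i(t)$, where $u_i(t)$ is the true generation slot of the packet it holds at the start of slot $t$. For a policy $\pi$, let
$$J^{\pi,\sigma}=\sum_{t=1}^T\sum_{i=1}^N\mathbb E_\pi[v_i(t)],\qquad c^\pi=\sup_\sigma\frac{J^{\pi,\sigma}}{J^{o,\sigma}} .$$
Here $o$ is the best policy that knows $\sigma$ and has the same budgets. When users are trusting, so are those of $o$. Otherwise $o$ also chooses the acceptance decisions, and we may assume that its users accept exactly the packets that are strictly fresher than their own.

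Let $c_{\rm tr},c_{\rm bl},c_{\rm ch},c_{\rm au}$ denote the infimum of $c^\pi$ over randomized policies for the four kinds of users. Clearly $c_{\rm au}\le c_{\rm ch}\le c_{\rm bl}$.

The topology enters through two convex programs, where $x_+=\max\{x,0\}$:
$$S=\max\Big\{\sum_i z_i:\ \sum_{i\in U_j}z_i^2\le1\ \ \forall j\Big\},\tag{1}$$
$$\rho=\frac1S\min\Big\{\sum_j\frac1{p_j}:\ p>0,\ y\ge0,\ \sum_iy_i\le S,\ \sum_{i\in U_j}(p_j-y_i)_+^2\le1\ \ \forall j\Big\}.\tag{2}$$
We will use $p_j$ as a normalized update period of cache $j$, and $y_i$ as a staleness that user $i$ can afford at all times.

We have $\sqrt N\le S\le N$, with $S=\sqrt N$ if one cache is linked to all users. Taking $y=0$ and $p_j=|U_j|^{-1/2}$ gives
$$\rho\le\frac1S\sum_j\sqrt{|U_j|}\le\Delta\sqrt N .$$
For $\Delta=1$, the first inequality reads $\rho\le1$. For $\Delta\ge2$, the order $\Delta\sqrt N$ is attained by one shared cache together with $\Delta-1$ private caches per user. Indeed, a private cache of user $i$ has $p_j\le1+y_i$, and $\sum_i(1+y_i)^{-1}\ge N^2/(N+S)\ge N/2$. Hence $\rho\ge(\Delta-1)\sqrt N/2$ for this network.

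Finally, let
$$K=\frac{N^2}{S^2}\frac{T_2}{T_1},\qquad L=\lceil\log_2K\rceil,\qquad \ell=\frac T{T_2},\qquad J_0=\frac{S^2T^2}{T_2}=\frac{N^2T^2}{KT_1}.$$
Throughout, we assume
$$16T_1\le T_2\le T,\qquad T_1\ge M+4N\sqrt K.\tag{3}$$
In particular, $K\ge16$. For a fixed network and fixed $T_2/T_1$, the second condition holds once the budgets are large enough. All constants in $O$, $\Omega$ and $\Theta$ are absolute, and $\|\cdot\|$ is the Euclidean norm.

## III. Algorithms and Analysis

We begin with two tools that all our policies share. Fix $\sigma$, write $J=J^{o,\sigma}$, and let $v^o_i(t)$ be the ages under $o$. Regard each transmission of $o$ as a separate packet $e$. Regard the slot-$0$ content as $N$ further packets, one per user. Let $h_{e,i}$ be the number of slots at whose start user $i$ holds $e$ under $o$.

**Lemma 1.** *We have $\sum_e\|h_e\|^2\le2J$ and $ST\le\sum_e\|h_e\|\le\sqrt{6T_2J}$. In particular, $J_0\le6J$.*

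**Proof:** The ages of user $i$ while it holds $e$ are distinct positive integers, so they sum to at least $h_{e,i}^2/2$. This proves the first claim. Let $z$ attain (1). Each $h_e$ is supported within one $U_j$, so
$$ST=\sum_{e,i}z_ih_{e,i}\le\sum_e\|h_e\|.$$
There are at most $T_1+T_2+N\le3T_2$ packets, and the Cauchy–Schwarz inequality gives the rest. ∎

Next, we describe the rule for direct updates. Each policy gives user $i$ an integer *mark* $m_i(t)\in[0,t-1]$, known to the source at the start of slot $t$. Marks never decrease, and a direct packet in slot $t$ sets $m_i(t+1)=t$. Let $a_i(t)=t-m_i(t)$. Monotonicity of the marks gives
$$\sum_{t'=s+1}^{s'}a_i(t')\ge\frac{(s'-s)^2}2\qquad\text{whenever } m_i(t)\le s<s'\le t.\tag{4}$$

Let $W(t)=\sum_{t'\le t}\sum_ia_i(t')$. Given $X_0\ge64LJ_0$, the *level* $X(t)$ is the smallest of $X_0,2X_0,4X_0,\dots$ that is at least $W(t)$. The source updates user $i$ directly in slot $t$ if
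$$a_i(t)\ge\tau(t):=2\sqrt{LX(t)/T_1}.\tag{5}$$
For $W$, $X$ and all thresholds, omitting the time argument means taking the value at $T$.

**Lemma 2.** *Under rule (5), $a_i(t)\le\tau+1$ always. At most $L$ levels occur, and the rule uses at most $T_1/2$ packets. Moreover, if $W\le\alpha J+\sqrt{\beta XJ}$, then $W\le\max\{X_0,4(\alpha+\beta)J\}$.*

**Proof:** The first claim is immediate. Since $\tau\ge1$, it gives $W\le2\tau NT$. If $X>X_0$, then
$$X/2<W\le4NT\sqrt{LX/T_1},$$
so $X<64LKJ_0\le KX_0$. Hence at most $L$ levels occur.

By (4), an update of user $i$ in slot $t$ accounts for at least $\tau(t)^2/2$ of $W(t)$, on the slots $(m_i(t),t]$. These intervals are disjoint for a given user. Since $W(t)\le X(t)$, each level has at most $2X(t)/\tau(t)^2=T_1/(2L)$ updates.

Finally, $W\le X$. If $X>X_0$, the hypothesis gives $X/2<\alpha J+X/4+\beta J$, which proves the last claim. ∎

We also record a consequence of Lemma 1. There are at most $\sqrt{2T_1J}$ pairs $(i,t)$ for which the offline user holds a direct packet. On these pairs $a_i(t)\le v_i^o(t)+\tau$, so the sum of $a_i(t)-v^o_i(t)$ over them is at most
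$$\tau\sqrt{2T_1J}=\sqrt{8LXJ}.\tag{6}$$

### A. Policy for Trusting Users

Let $(p,y)$ attain (2), and put $\theta=\rho S\ell$. The source updates cache $j$ at the multiples of $\lceil\theta p_j\rceil$. This takes at most $\sum_jT/(\theta p_j)=T_2$ transmissions. The mark $m_i(t)$ is the last slot before $t$ in which user $i$ received any packet, or $0$ if there is none. Direct updates follow (5) with $X_0=64LJ_0$.

**Theorem 1.** *For every network and budgets satisfying (3), $c_{\rm tr}=\Theta(\rho+\log K)$, and the policy above attains this order. If the source has no feedback, the optimal ratio is $\Theta(\rho+\sqrt K)$.*

**Proof of the upper bounds:** A packet forwarded from cache $j$ was generated at most $\theta p_j$ slots earlier. Consider a pair $(i,t)$ for which the offline user holds $e$.

Suppose that $e$ was sent to cache $j$. The offline user is trusting, so the last forward to $i$ came from $j$. Our user holds either the packet it received in that forward or a direct packet. Thus
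$$v_i(t)\le a_i(t)+\theta p_j\le a_i(t)+\theta y_i+\theta(p_j-y_i)_+ .$$
If $e$ is direct or initial, we use $v_i(t)\le a_i(t)+\theta y_i+\theta$, which holds because $p_j\le y_i+1$ for every cache of $i$.

Summing over all pairs, and using the constraints of (2), Cauchy–Schwarz and Lemma 1,
$$J^{\pi,\sigma}\le W+\theta\Big(ST+\sum_e\|h_e\|\Big)\le W+2\rho\sqrt{6J_0J}\le W+12\rho J.\tag{7}$$
Unless $e$ is direct, $a_i(t)\le v_i^o(t)$. Hence (6) gives $W\le J+\sqrt{8LXJ}$, and Lemma 2 gives $W=O(L)J$.

Without feedback, keep the cache schedule and update every user directly at the multiples of $\lceil NT/T_1\rceil$. Then (7) still holds. The bound on $W$ holds with $NT/T_1$ in place of $\tau$, so $W\le J+\sqrt{2KJ_0J}=O(\sqrt K)J$. ∎

### B. Lower Bound for Trusting Users

We use the elementary direction of Yao's principle [12]. If a random $\sigma$ satisfies $\mathbb E J^{\pi,\sigma}\ge c\,\mathbb EJ^{o,\sigma}$, then $c^\pi\ge c$. When the distribution of $\sigma$ does not depend on $\pi$, it suffices to check deterministic policies. The next lemma extracts the distribution from (1) and (2).

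**Lemma 3.** *There are probability vectors $\mu$ and $q$ on the caches, and numbers $g_{ji}\ge0$ vanishing for $i\notin U_j$, with the following properties. Writing $\bar\mu_i=\sum_{j:\,i\in U_j}\mu_j$, we have $\sum_i1/\bar\mu_i=S^2$. Also, $0<q_j\le1/\rho$ and*
$$\sum_ig_{ji}=\rho S^2q_j,\qquad\sum_ig_{ji}^2\le S^2,\qquad\sum_jq_jg_{ji}\le1.\tag{8}$$

**Proof:** Both programs are convex, differentiable and strictly feasible, and both optima are attained. Thus the Karush–Kuhn–Tucker conditions hold [13, Sec. 5.5.3].

For (1), they give $\kappa_j\ge0$, positive only on tight constraints, with $z_i\sum_{j:\,i\in U_j}\kappa_j=1$. Multiplying by $z_i$ and summing gives $\sum_j\kappa_j=S$. Take $\mu=\kappa/S$. Then $1/\bar\mu_i=Sz_i$, which sums to $S^2$.

For (2), let $x_{ji}=(p_j-y_i)_+$ for $i\in U_j$, and $x_{ji}=0$ otherwise. There are $\lambda_j,\eta\ge0$ with
$$\frac1{p_j^2}=\lambda_j\sum_ix_{ji},\qquad\sum_j\lambda_jx_{ji}\le\eta,\qquad\eta\sum_iy_i=\eta S,$$
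and with equality in the middle relation when $y_i>0$. Every $\lambda_j$ is positive, so $\|x_j\|=1$. Therefore
$$\rho S=\sum_j\frac1{p_j}=\sum_{j,i}\lambda_jx_{ji}(x_{ji}+y_i)=\sum_j\lambda_j+\eta S,$$
and $\eta\le\rho$. Define
$$q_j=\frac1{\rho Sp_j},\qquad g_{ji}=S\lambda_jp_jx_{ji}.$$
The first and third relations of (8) follow by substitution. For the second, $\|g_j\|=S/(p_j\sum_ix_{ji})\le S$, because $p_j\sum_ix_{ji}\ge\|x_j\|^2=1$. Finally, $\rho S^2q_j\le\sqrt N\|g_j\|\le S^2$. ∎

We now define the attack. Let $n=\lceil2\ell\rceil\le3\ell$ and $R=\lfloor T/n\rfloor\le T_2/2$. Round $r\in\{1,\dots,R\}$ takes place in slot $rn$. The adversary independently draws $j_r\sim q$ and $j_r'\sim\mu$. Users may be *locked*, and initially none is. Each unlocked user $i$ is treated as follows.

- If $i\in U_{j_r}$, it receives the packet of cache $j_r$ and is locked for the next $\lfloor g_{j_ri}/2\rfloor$ rounds.
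- Otherwise, if $i\in U_{j'_r}$, it receives the packet of cache $j'_r$.

Nothing else is forwarded. The *background sequence* is the variant with no $j_r$ and no locks, in which cache $j_r'$ is forwarded to all of its users. Both sequences can be drawn in advance.

**Lemma 4.** *For either sequence, the schedule that updates the caches drawn for round $r$ in slot $rn$ is feasible and has expected cost $O(J_0)$ with trusting users.*

**Proof:** The schedule uses at most $2R\le T_2$ transmissions, and every forwarded packet is fresh.

For each user $i$, split the rounds $0,\dots,R$ into runs, each starting with round $0$ or with a forward to $i$. A run consists of its first round, then $b$ locked rounds, then $Z$ rounds with $i\notin U_{j'_r}$. Its total age is at most
$$n^2(1+b+Z)^2\le3n^2(1+b^2+Z^2).$$
Over all users there are at most $N(R+1)$ runs, and $\mathbb E\sum b^2\le RS^2/4$ by (8).

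Let $Y_i(r)$ be the number of consecutive rounds $r'$ ending at $r$ for which $i\notin U_{j'_{r'}}$. Then $\mathbb EY_i(r)\le1/\bar\mu_i$ and $\sum Z^2\le2\sum_{i,r}Y_i(r)$. Hence $\mathbb E\sum Z^2\le2RS^2$. Since $N\le S^2$, the expected cost is $O(n^2RS^2)=O(J_0)$. ∎

**Lemma 5.** *If $\rho\ge128$, every deterministic policy with feedback and trusting users has expected cost $\Omega(\rho J_0)$ under the attack.*

**Proof:** Let $\epsilon=1/128$, so that $q_j\le\epsilon$. Call cache $j$ *stale* in round $r$ if, after step 1 of slot $rn$, its packet is at least $\epsilon n/q_j$ slots old. Each update of $j$, and its initial packet, prevents this in at most $\epsilon/q_j+1\le2\epsilon/q_j$ rounds. Thus, in every run of the policy,
$$\sum_r\ \sum_{j\text{ not stale in round }r}q_j\le2\epsilon(T_2+M)\le T_2/32.\tag{9}$$
A union bound over earlier rounds, together with (8), shows that
$$\mathbb P(i\text{ is locked in round }r)\le\sum_jq_j\lfloor g_{ji}/2\rfloor\le1/2.\tag{10}$$

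Let $R'=R-N-1$. By (3), $R'\ge T_2/3-N-2\ge T_2/4$. Call $(r,i)$ a *hit* if $r\le R'$, user $i\in U_{j_r}$ is unlocked, and $j_r$ is stale. Give this hit the weight $\omega_{j_ri}$, where $\omega_{ji}=g_{ji}/(\rho S^2q_j)$. By (8), $\sum_i\omega_{ji}=1$.

The locked users and the stale caches in round $r$ are determined by earlier draws, so they are independent of $j_r$. By (9) and (10), the expected total weight of hits is
$$\sum_{r\le R'}\sum_{j,i}q_j\omega_{ji}\,\mathbb P(i\text{ unlocked},\ j\text{ stale})\ge\frac{R'}2-\frac{T_2}{32}\ge\frac{3T_2}{32}.$$

Consider a hit with $j_r=j$, and let $H=(1+\lfloor g_{ji}/2\rfloor)n\ge g_{ji}n/2$. Since $g_{ji}\le N$, we have $rn+H\le T$. Unless user $i$ receives a direct packet in the slots $[rn,rn+H)$, it holds the stale packet throughout $(rn,rn+H]$. This costs at least
$$\frac{g_{ji}n}2\cdot\frac{\epsilon n}{q_j}=\frac{\epsilon n^2\rho S^2}{2}\,\omega_{ji}.$$
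The intervals of different hits of one user are disjoint. Hence each direct packet cancels at most one hit, of weight at most $1$. As $T_1\le T_2/16$, the expected cost is at least
$$\frac{\epsilon n^2\rho S^2}2\cdot\frac{T_2}{32}\ge\frac{\epsilon\rho J_0}{16}.\qquad∎$$

The remaining terms of Theorem 1 come from withholding alone.

**Lemma 6.** *For every network and each kind of user, every policy has ratio $\Omega(\log K)$. Without feedback, it has ratio $\Omega(\sqrt K)$.*

**Proof:** Let $I$ be an interval of $B\ge T/\sqrt K$ slots. Take the background sequence and delete all forwards in $I$.

Offline, use the schedule of Lemma 4. In addition, update every user directly in the first and last slots of $I$, and every $\lceil2NB/T_1\rceil$ slots in between. This takes at most $T_1/2+2N\le T_1$ direct packets. If $t-1\in I$, each age in slot $t$ is at most $\lceil2NB/T_1\rceil$. All other ages are no larger than without the deletion. Since $NT\le J_0\le N^2B^2/T_1$, the expected offline cost is $O(N^2B^2/T_1)$.

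Now suppose that the policy sends at most $T_1/k$ direct packets in expectation during a subinterval of $I$ of length at least $B/2$, where $k\le\sqrt K$. If it sends $Q$ packets there, the users' ages in that subinterval form at most $N+Q$ increasing runs. By the Cauchy–Schwarz and Jensen inequalities, its expected cost is at least
$$\frac{(NB/2)^2}{2(N+T_1/k)}\ge\frac{kN^2B^2}{16T_1}.$$
Its ratio is therefore $\Omega(k)$. It remains to choose $I$.

Without feedback, take $k=\lfloor\sqrt K/2\rfloor$ disjoint intervals of length $\lceil T/\sqrt K\rceil$, and choose the one with the fewest expected direct packets.

With feedback, take $k=\lfloor\log_2\sqrt K\rfloor$ distinct powers of two $B\in[T/\sqrt K,T]$. Run the policy on the sequence with no forwards. One of the disjoint intervals $(B/2,B]$ has at most $T_1/k$ expected direct packets. For $I=[1,B]$, the policy behaves identically through slot $B$. ∎

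Lemmas 4 and 5 give $c_{\rm tr}=\Omega(\rho)$ when $\rho\ge128$, and this bound is trivial otherwise. Together with Lemma 6, this completes the proof of Theorem 1.

### C. Blind Users

The attack above exploits users that accept everything. We next let users ignore timestamps and reason from the source's schedule. In the two remaining policies, a user gives a forwarded packet a *label*, which is a valid lower bound on its generation slot. It accepts the packet if the label exceeds its mark, and the label then becomes its mark. Hence $v_i(t)\le a_i(t)$, and the cost is at most $W$.

For blind users, set
$$X_0=(64L+8\Delta N^{1/3})J_0,\qquad\theta(t)=\frac{X(t)}{N^{2/3}T},\qquad P_j=\frac{2\Delta N\ell}{|U_j|}.$$
In addition to rule (5), the policy does the following.

- Whenever the level changes, the source announces it to every user by a direct packet in that slot.
- The source updates cache $j$ at the multiples of $\lceil P_j\rceil$.
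- The source *refreshes* user $i$ in slot $t$, by updating all of its caches, if $t-\max\{m_i(t),\gamma_i(t-1)\}\ge\theta(t)$. Here $\gamma_i(t)$ is the last refresh slot of $i$ up to $t$, or $0$ if there is none.
- User $i$ labels a packet forwarded from cache $j$ in slot $t$ with the larger of $\gamma_i(t)$ and the last multiple of $\lceil P_j\rceil$ up to $t$.

The user knows its own mark and the announced level, so it can compute the labels without inspecting payloads.

**Theorem 2.** *Under (3), $c_{\rm bl}=O(\Delta N^{1/3}+\log K)$ for every network. For every $N$, there is a network with $\Delta\le3$ on which $c_{\rm bl}=\Omega(N^{1/3})$ for all budgets satisfying (3).*

**Proof:** We first check the budgets. Announcements take at most $NL\le2N\sqrt K\le T_1/2$ direct packets. Periodic updates take at most $\sum_jT/P_j\le T_2/2$ cache packets.

By (4), a refresh in slot $t$ accounts for at least $\theta(t)^2/2$ of $W(t)$, on the slots $(\max\{m_i(t),\gamma_i(t-1)\},t]$. These intervals are disjoint for a given user. A level $X'$ therefore has at most $2N^{4/3}T^2/X'$ refreshes. Summing over levels and using $J_0\ge NT^2/T_2$, refreshes take at most $4\Delta N^{4/3}T^2/X_0\le T_2/2$ cache packets.

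After a forward from cache $j$ to user $i$ in slot $s$,
$$m_i(s+1)\ge s-\min\{\theta,P_j\}\ge s-\sqrt{\theta P_j}.$$
Thus $a_i(t)\le v_i^o(t)+\sqrt{\theta P_j}$ whenever the offline user holds a packet $e$ sent to cache $j$. The total excess for $e$ is at most
$$\sqrt{\theta P_j|U_j|}\,\|h_e\|=\sqrt{2\Delta N\ell\theta}\,\|h_e\|.$$
There are at most $T_2$ such packets, and initial packets cause no excess. By Lemma 1 and (6),
$$W\le J+\sqrt{4\Delta N^{1/3}XJ}+\sqrt{8LXJ}.$$
Lemma 2 now gives the upper bound.

For the lower bound, let $d=\lfloor N^{1/3}\rfloor$. We may assume $d\ge8$. Arrange $d^3$ users in $d$ grids of size $d\times d$. Every *line*, meaning a row or a column of a grid, has its own cache. One more cache is linked to all $N$ users.

Choose an even integer $D\in[d^2\ell/32,\,d^2\ell/16]$, and divide time into epochs $[kD,(k+1)D)$. In each epoch and each grid, the adversary independently chooses one of the $2d$ lines uniformly. The $d^2$ users on chosen lines are *cut off*. Each of them receives its row cache's packet in even slots and its column cache's packet in odd slots. Every other user receives the shared cache's packet in every slot.

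Offline, update the shared cache at the multiples of $\lceil2\ell\rceil$, and the currently chosen lines at the multiples of $P=2\lceil d\ell\rceil$. This respects the budget. A user that is not cut off in slot $t-1$ has age at most $2\ell+1$ in slot $t$. Since $P$ and $D$ are even, a line update reaches its users in the same slot or the next. Hence every age is at most $P+2\ell+1$, and
$$J^{o,\sigma}=O(N\ell T+d^2PT)=O(d^3\ell T).$$

Now fix a deterministic policy with blind users, and condition on the history before an epoch. Suppose that user $i$ is cut off and gets no direct packet in this epoch. Its observations do not depend on which of its two lines was chosen, or on the choices in other grids. So, for each slot $t$ of the epoch, the history determines the origin of the packet it would then hold: a reception before the epoch, its row cache, or its column cache.

For $t$ in the second half of the epoch, call $(i,t)$ *misled* if $i$ is cut off and this predetermined origin is not the chosen line. For a grid user, this has probability at least $1/(2d)$. At least $T/(2D)$ epochs lie within $[1,T]$, so the expected number of misled pairs in them is at least
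$$\frac T{2D}\cdot\frac D2\cdot\frac{d^3}{2d}=\frac{d^2T}8.$$

Call a cut-off user *helped* in an epoch if it gets a direct packet or the cache of its unchosen line is updated. A line perpendicular to the chosen line meets it in one user, so each transmission helps at most one user. Helped users therefore account for at most $(T_1+T_2)D/2\le d^2T/16$ misled pairs.

In every other misled pair, the user holds a packet generated before the epoch, whose age is at least $D/2$. The expected cost is thus at least $Dd^2T/32\ge d^4\ell T/1024$. Yao's principle gives the ratio $\Omega(d)$. ∎

### D. Checking Users

If a packet differs from the one forwarded on the same link in slot $f$, then it was generated after $f$. A forged timestamp cannot affect this inference. Our checking user labels such a packet $f$, where $f$ is the slot of the previous forward on that link, and ignores unchanged packets. It records every forward for the next comparison, including those it rejects. Slot $0$ counts as a forward of the initial packet on every link.

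Let $f_{ij}(t)$ be the last slot before $t$ with a forward from cache $j$ to user $i$. Let $\hat f_{ij}(t)=f_{ij}(s)$, where $s<t$ is the last update of cache $j$, or $\hat f_{ij}(t)=0$ if there is none. Define
$$\delta_{ij}(t)=\big(f_{ij}(t)-\max\{m_i(t),\hat f_{ij}(t)\}\big)_+ .$$
This measures how much a new update of $j$ would add to what user $i$ can certify. The source updates cache $j$ in slot $t$ if
$$\sum_{i\in U_j}\delta_{ij}(t)^2\ge\theta(t)^2:=\frac{2\Delta LX(t)}{T_2}.$$
Direct updates follow (5) with $X_0=64LJ_0$. No control information is sent.

**Theorem 3.** *For every network and budgets satisfying (3), $c_{\rm au}=\Omega(\log K)$ and $c_{\rm au}\le c_{\rm ch}=O(\Delta\log K)$.*

**Proof:** The lower bound is Lemma 6.

We check the cache budget first. By (4), an update of $j$ in slot $t$ accounts for at least $\theta(t)^2/2$ of $W(t)$, on the intervals
$$\big(\max\{m_i(t),\hat f_{ij}(t)\},\ f_{ij}(t)\big],\qquad i\in U_j .$$
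For a given link these intervals are disjoint, so each term of $W(t)$ is used at most $\Delta$ times. Each level therefore has at most $2\Delta X(t)/\theta(t)^2=T_2/L$ cache updates.

Next, we attach a vector $\xi_e$ to each offline packet $e$. Suppose that $o$ sends $e$ to cache $j$ in slot $s$. If our policy also updates $j$ in slot $s$, let $\xi_e=0$. Otherwise, let $\xi_{e,i}=\delta_{ij}(s)$ for $i\in U_j$. In both cases $\|\xi_e\|\le\theta$.

Whenever our policy updates $j$ in a slot $s'$, the first forward from $j$ to $i$ at or after $s'$ is a changed packet with label $f_{ij}(s')$. Apply this to our last update of $j$ up to slot $s$, if there is one. It follows that any forward from $j$ to $i$ in a slot $t'\ge s$ leaves
$$m_i(t'+1)\ge f_{ij}(s)-\xi_{e,i}.\tag{11}$$
If $e$ is a direct packet to user $i$, let $\xi_{e,i}=\tau$. All remaining entries are zero. Then
$$\|\xi\|^2\le T_2\theta^2+T_1\tau^2\le6\Delta LX.$$

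Fix a user $i$. Under $o$, it holds successively fresher packets $e_0,e_1,\dots$, received in slots $0=t_0<t_1<\cdots$. Abbreviate $h_k=h_{e_k,i}$ and $\xi_k=\xi_{e_k,i}$, with both equal to zero for $k<0$. We claim that, while the offline user holds $e_k$,
$$a_i(t)\le\sum_{b=k-2\Delta+1}^k\Big(h_b+\frac{\xi_b}\Delta\Big).\tag{12}$$

For $k<2\Delta$, this follows from $a_i(t)\le t\le\sum_{b\le k}h_b$. For $k\ge2\Delta$, put $k'=k-2\Delta+1$. Call $b\in[k',k]$ *good* if $e_b$ is direct, or if it came from the same cache as some $e_{b'}$ with $k'\le b'<b$. The user has at most $\Delta$ caches, so at least $\Delta$ of these $2\Delta$ indices are good. We show that every good $b$ satisfies
$$m_i(t)\ge t_{k'}-\xi_b.\tag{13}$$

If $e_b$ is direct, Lemma 2 gives $m_i(t_b+1)\ge t_b-\tau$, and (13) follows. Otherwise, let $e_b$ have been sent to cache $j$ in slot $s\le t_b$. In slot $t_{b'}$, that cache still held the older packet $e_{b'}$ under $o$. Hence $s>t_{b'}$, and $f_{ij}(s)\ge t_{b'}\ge t_{k'}$. Now (11) with $t'=t_b$ gives (13).

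Averaging (13) over $\Delta$ good indices, and using $t-t_{k'}\le\sum_{b=k'}^kh_b$, proves (12).

Finally, sum (12) over all slots and users. Applying Cauchy–Schwarz to each of the $2\Delta$ shifts $k-b$, and then Lemma 1,
$$W\le2\Delta\|h\|^2+2\|h\|\,\|\xi\|\le4\Delta J+\sqrt{48\Delta LXJ}.$$
Lemma 2 gives $W=O(\Delta L)J$. ∎

The last column of the table in Section I follows from Theorems 1–3 and the bounds on $\rho$ in Section II. We also use $K\le NT_2/T_1$, with equality when one cache is linked to all users.

## IV. Conclusion

We studied two-hop cache networks whose cache-to-user links are controlled by a timestomping adversary, under the budget condition (3). For trusting users, we determined the optimal competitive ratio of every network up to absolute constants. Feedback reduces the term due to withholding from $\sqrt K$ to $\log K$, but it leaves the topological term $\rho$ unchanged. With feedback, bounded degree and a fixed budget ratio, forgery raises the worst-case ratio from order $\log N$ to order $\sqrt N$. From degree three on, the best rule that ignores payloads reaches order $N^{1/3}$, while a test for repeated packets restores order $\log N$.

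We have not determined the optimal dependence on $\Delta$ in Theorems 2 and 3, or the exponent for blind users when $\Delta=2$. Our policies also rely on the adversary forwarding only the current content of a cache. Adversaries that replay overwritten packets, and networks with cache-to-cache links, remain open.
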